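# Probabilistic Total Store Ordering with Arbitrarily Many Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Total Store Ordering (PTSO), introduced by Abdulla, Atig, Agarwal, Godbole and Krishna, turns a finite-state concurrent program into an infinite Markov chain. The known algorithms treat one fixed set of processes. We consider *families*, made of some fixed processes and any number of copies of finitely many templates. (i) *Qualitative analysis:* if the templates access memory only by reads, writes and fences, then almost-sure and almost-never (repeated) reachability of a label have computable cut-offs. They are therefore decidable for all numbers of copies at once. The fixed processes may also use compare-and-swap (CAS). (ii) *Limits:* if a template may use CAS, three of these four problems are undecidable. (iii) *Quantitative analysis:* for a fixed family, with or without CAS, the probability and the expected cost of reaching a label with $n$ processes can be approximated within $2^{-k}$ in time $n^{O(1)}2^{O(k/\log k)}$. For repeated reachability and templates as in (i), we obtain time $2^{O(n^2+k/\log k)}$.

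## 1 Introduction

Under Sequential Consistency (SC), a write takes effect as soon as it is executed. Under Total Store Ordering (TSO), it first waits in an unbounded FIFO buffer owned by the writer. Progress then depends on two things: each process must be scheduled, and its writes must reach memory soon enough. The PTSO model [1] makes both the scheduling and the memory updates random.

The main decidability theorem of [1] says that one can determine whether a label is reached, or reached infinitely often, with probability one or with probability zero. The same paper approximates these probabilities and the expected cost of reaching a label, without bounding the running time.

These results, and their extension to other memory models [2], concern a given finite set of processes. A lock or a barrier, however, should work for any number of them. Safety under TSO can be decided for all numbers of processes [3, 4]. The argument rests on the fact that a run to an error remains possible when idle processes are added.

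Almost-sure properties lack this monotonicity. They fail when the program can reach a configuration from which the target is unreachable. An idle process may destroy such a counterexample, because it can wake up later and reach the target. We must therefore control the final states of *all* processes, and each of them has its own unbounded buffer.

We do this for families of finite-state processes, under the weighted scheduler and the uniform update policy of [1]. A template is *read/write* if it accesses memory only by reads, writes and fences.

**Qualitative Analysis** (Sec. 6). For read/write templates and unrestricted fixed processes, we compute a *cut-off* for each of the four problems of [1]: a number of copies beyond which the answer no longer changes. We also compute the answers up to the cut-off (Theorem 1). The case without templates is the decidability theorem of [1]. The result also covers almost-sure termination of all processes. The restriction on templates cannot be dropped: with one template that uses CAS, three of the four problems are undecidable (Theorem 2).

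**Quantitative Analysis** (Sec. 7). For a fixed family, even with CAS in the templates, the probability of reaching a label can be approximated within $\varepsilon$ in time $n^{O(1)}\varepsilon^{-o(1)}$, where $n$ is the number of processes. For repeated reachability we need read/write templates, and the time is $2^{O(n^2)}\varepsilon^{-o(1)}$ (Theorem 3).

**Expected Average Cost** (Sec. 8). For a fixed family and cost function, the expected cost of the runs that reach a label grows at most polynomially in $n$. It can be approximated in time $n^{O(1)}\varepsilon^{-o(1)}$ (Theorem 4).

The appendices contain the proofs that are not given in the main text.

## 2 Preliminaries

*Basic Notation.* A multiset over a finite set $Q$ is a vector in $\mathbb N^Q$. For a vector $m$ and $K\in\mathbb N$, the vector $\min(m,K)$ is taken componentwise.

*Well-Quasi-Orders.* A quasi-order $\sqsubseteq$ is a *wqo* if every infinite sequence has positions $i<j$ with $a_i\sqsubseteq a_j$. Finite products and finite intersections of wqos are wqos. By Higman's lemma, finite words and finite multisets over a wqo are well-quasi-ordered by embedding. We write ${\uparrow}A$ for the upward closure of $A$, and call $A$ a *basis* of ${\uparrow}A$.

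**Fact 1** ([11, 12]). *Let $\sqsubseteq$ be a decidable wqo on the configurations of a transition system. Suppose that:*

1. *if $\alpha\sqsubseteq\alpha'$ and $\alpha\to\beta$, then $\alpha'\to^*\beta'$ for some $\beta'\sqsupseteq\beta$;*
2. *for each $\beta$, a finite basis of the upward closure of the one-step predecessors of ${\uparrow}\beta$ is computable.*

*Then the configurations that can reach an upward-closed set $U$ form an upward-closed set. A finite basis of it is computable from a finite basis of $U$.*

*Markov Chains.* The events $\Diamond F$ and $\Box\Diamond F$ say that a run visits the set $F$ at least once, respectively infinitely often.

**Fact 2** ([15, Thm. 10.25]). *In a countable Markov chain, almost every run that visits a configuration $\gamma$ infinitely often also visits every configuration reachable from $\gamma$ infinitely often.*

## 3 Concurrent Programs

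Fix finite sets $X$ of shared variables and $V$ of values, and let $\mathsf{Mem}=V^X$.

*Codes.* A *code* has finitely many states, an initial state, and a positive integer scheduling weight. Each state carries one of the following instructions:

- a local step, with one successor state;
- a write $x:=v$, with one successor;
- a read of $x$, with one successor for each value;
- $\mathtt{CAS}(x,u,v)$, with one successor for success and one for failure;
- $\mathtt{term}$, with no successor.

A process in the language of [1] is a code whose states are pairs of a label and a register valuation. A CAS with $u=v$ never changes memory, and we call it a *fence*. A code is *read/write* if all its CAS instructions are fences.

*Families.* A *family* $\mathcal P$ consists of $r\ge0$ *fixed* codes, $d\ge0$ codes called *templates*, and an initial memory. The state sets are disjoint, and their union is $Q$. The largest weight is $W$.

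For $\mathbf n\in\mathbb N^d$, the *instance* $\mathcal P(\mathbf n)$ has one process for each fixed code and $\mathbf n_i$ *copies* of the $i$-th template. We write $n$ for its total number of processes.

*Targets.* A *control state* is a pair $(f,m)$, where $f$ lists the states of the fixed processes and $m$ is the multiset of states of the copies. A *counting target* $T$ is a condition on control states that depends only on $(f,\min(m,K))$, for a given $K$.

A set $L\subseteq Q$ defines the *label target* "some process is in a state of $L$", which we also denote by $L$. Label targets are counting targets, and they include the targets of [1].

## 4 Operational Semantics

### 4.1 The Classical TSO Semantics

A *configuration* $\gamma$ consists of a memory $\mu\in\mathsf{Mem}$ and, for each process, a state and a FIFO buffer of messages from $X\times V$. Its *size* $|\gamma|$ is the total number of messages. It is *plain* if $|\gamma|=0$.

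A write appends a message to the writer's buffer. A read of $x$ returns the newest value for $x$ in the reader's buffer, or $\mu(x)$ if there is none. The instruction $\mathtt{CAS}(x,u,v)$ is enabled only when the process's buffer is empty. It succeeds if $\mu(x)=u$, and it then sets $\mu(x)$ to $v$. A process at $\mathtt{term}$ is disabled.

An *update* removes the oldest message of one buffer and applies it to memory. A *TSO run* is any sequence of instructions and updates.

### 4.2 Adding Probabilities

One step of PTSO [1] has two parts.

1. An enabled process is chosen with probability proportional to its weight, and executes its instruction. If no process is enabled, this part is skipped.
2. A sequence of updates is chosen uniformly among all possible ones, including the empty one. A sequence is identified by the list of processes whose buffers it updates.

Each instance is thus a Markov chain. We write $\mathbb P_{\mathbf n}$ and $\mathbb E_{\mathbf n}$ for probability and expectation from its initial configuration $\gamma(\mathbf n)$, which is plain. Appendix E treats fixed processes that start with pending messages, as [1] allows.

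From a plain configuration, the chain and the TSO runs reach the same configurations. Indeed, grouping each instruction with the updates after it turns a TSO run with $s$ instructions into a path of $s$ steps.

### 4.3 The Snapshot Semantics

For reachability questions we use a variant of the load-buffer semantics of [3], with full memory snapshots as in [6]. In place of its buffer, each process has a *queue* $h\in\mathsf{Mem}^*$. It can take the following steps.

- It may append the current memory to $h$, or delete any letter of $h$.
- A read of $x$ removes the first letter $\nu$ of $h$ and returns $\nu(x)$.
- A write $x:=v$ sets $x$ to $v$ in the memory and in every letter of $h$.
- A CAS requires $h$ to be empty, and acts on memory as before.
- Local steps are unchanged.

We identify plain configurations with those in which all queues are empty.

**Lemma 1.** *One plain configuration is reachable from another by a TSO run if and only if it is reachable in the snapshot semantics.*

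## 5 Families under PTSO: Concepts and Properties

### 5.1 Buffer Sizes

Plain configurations are known to attract all runs [1]. We need estimates that do not depend on the number of processes. Let $N_t$ be the size of the configuration after $t$ steps.

**Lemma 2.** *In every instance of every family:*

1. *From any configuration $\gamma$, the expected number of steps to a plain configuration is at most $|\gamma|+3$.*
2. *From a plain configuration, for every stopping time $\tau$ and every $B\ge1$,*
$$\mathbb E\sum_{t=1}^{\tau}\binom{N_t}{B}\le\frac{\mathbb E\tau}{B!}.$$
*In particular, size $B$ is reached by time $\tau$ with probability at most $\mathbb E\tau/B!$.*

### 5.2 Dead and Sure Configurations

Let $\Pi$ be the set of plain configurations of all instances, up to permutation of copies. Its elements are triples $(\mu,f,m)$. Let $\mathrm{Pre}^*(F)\subseteq\Pi$ be the set of plain configurations from which $F$ is reachable. For a counting target $T$, define
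$$\mathsf{Dead}=\Pi\setminus\mathrm{Pre}^*(T),\qquad \mathsf{Sure}=\Pi\setminus\mathrm{Pre}^*(\mathsf{Dead}).$$
The next lemma is the usual finite-attractor argument [1, 10].

**Lemma 3.** *Neither of $\mathsf{Dead}$ and $\mathsf{Sure}$ is reachable from the other. From every configuration,*
$$\mathbb P(\Box\Diamond T)=\mathbb P(\Diamond\,\mathsf{Sure})=1-\mathbb P(\Diamond\,\mathsf{Dead}).$$

*Proof.* The two sets are disjoint, and every plain configuration reachable from $\mathsf{Dead}$ is in $\mathsf{Dead}$. Together with the definition of $\mathsf{Sure}$, this gives the first claim.

An instance has finitely many plain configurations, so by Lemma 2 almost every run visits one of them infinitely often. Every plain configuration can reach $\mathsf{Dead}\cup\mathsf{Sure}$, so Fact 2 shows that this union is almost surely reached. After a visit to $\mathsf{Dead}$, the run never visits $T$. After a visit to $\mathsf{Sure}$, all its plain configurations can reach $T$, and Fact 2 gives $\Box\Diamond T$ almost surely. ∎

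### 5.3 Counting Sets

A set $\Delta\subseteq\Pi$ is a *counting set* if membership depends only on $(\mu,f,\min(m,K))$, for some *threshold* $K$. Counting sets are effectively closed under Boolean operations. They are exactly the finite unions of *boxes*
$$\{(\mu,f,a+b)\mid b\text{ is a multiset over }S\},$$
where $a$ is a multiset of template states and $S$ is a set of template states. Both translations are effective.

To reach such a box, finitely many processes must end in prescribed states, and all the others must end in $S$. Accordingly, fix a finite list of *named* processes that includes the fixed ones. The other processes are *anonymous*, and their number is arbitrary.

One process *dominates* another if their states are equal and the queue of the second is a scattered subword of the queue of the first. Let $\alpha,\alpha'$ be snapshot configurations with the same memory, such that each named process in $\alpha'$ dominates its namesake in $\alpha$. We write:

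- $\alpha\sqsubseteq_{\rm inj}\alpha'$ if the anonymous processes of $\alpha$ are dominated by distinct anonymous processes of $\alpha'$;
- $\alpha\sqsubseteq_{\rm sur}\alpha'$ if, in addition, every anonymous process of $\alpha'$ dominates an anonymous process of $\alpha$.

The first order is of the kind used for safety in [3], where extra processes stay idle. In the second, each extra process has a model to imitate. It extends the order of Bouyer et al. [7] to processes with unbounded queues.

**Lemma 4.** *The snapshot semantics satisfies the hypotheses of Fact 1 for $\sqsubseteq_{\rm inj}$. If the templates are read/write, it also satisfies them for $\sqsubseteq_{\rm sur}$.*

The second order gives our main tool.

**Lemma 5 (Closure Lemma).** *Let the templates be read/write, and let $\Delta$ be a counting set. Then $\mathrm{Pre}^*(\Delta)$ is a computable counting set. Moreover, one can compute $c\ge1$ such that every member of $\mathrm{Pre}^*(\Delta)$ with $n$ processes can reach $\Delta$ in at most $cn$ steps.*

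*Proof.* It suffices to treat a box, given by $\mu,f,a,S$. Name the fixed processes and $|a|$ copies, and prescribe their final states according to $f$ and $a$. Let $U$ be the set of snapshot configurations with memory $\mu$ in which the named processes have their prescribed states and all anonymous processes have states in $S$.

The set $U$ is upward closed for $\sqsubseteq_{\rm sur}$. Its plain members with at most one anonymous process per state form a finite basis. By Lemma 4, we can compute a finite basis of the configurations that can reach $U$.

Leftover snapshots can always be deleted. By Lemma 1, a plain configuration is therefore in $\mathrm{Pre}^*(\Delta)$ exactly when, for some choice of the named copies, it lies above an element of this basis. That element must be plain. The plain configurations above it are obtained by adding any number of processes in the states occupied by its anonymous processes. Once names are forgotten, they form a box. This proves the first claim.

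For each plain basis element, find by search a TSO run to a plain member of $U$. Let $c\ge1$ bound the numbers of instructions in these runs. In a larger configuration, assign each added process a model: an anonymous process that starts in the same state. Let it repeat every instruction and every update of its model immediately afterwards.

A repeated read or fence has the same result, and a repeated update stores the same value again. So the run remains valid, each added process ends in $S$ with an empty buffer, and the final memory is $\mu$. The run has at most $cn$ instructions. ∎

The first order gives a better bound for labels, with no restriction on CAS.

**Lemma 6.** *For every family and label target $L$, one can compute $c\ge1$ such that every member of $\mathrm{Pre}^*(L)$ can reach $L$ in at most $c$ steps.*

*Proof.* Name only the fixed processes. The snapshot configurations satisfying $L$ are upward closed for $\sqsubseteq_{\rm inj}$. The plain ones with at most one anonymous process form a basis. Compute a basis of the configurations that can reach this set. For each plain element, find a TSO run to $L$, which exists by Lemma 1. Every member of $\mathrm{Pre}^*(L)$ can follow one of these finitely many runs while its other processes stay idle. ∎

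## 6 Qualitative (Repeated) Reachability

> **Given:** a family $\mathcal P$, a label target $L$, a counting target $T$.
>
> **Determine** the set of all $\mathbf n\in\mathbb N^d$ such that:
>
> (Q1) $\mathbb P_{\mathbf n}(\Diamond L)=1$;  (Q2) $\mathbb P_{\mathbf n}(\Box\Diamond T)=1$;
>
> (Q3) $\mathbb P_{\mathbf n}(\Diamond T)=0$;  (Q4) $\mathbb P_{\mathbf n}(\Box\Diamond T)=0$.

### 6.1 Read/Write Templates

Flushing the buffers does not change the control state. Hence $\mathrm{Pre}^*(T)=\mathrm{Pre}^*(T\cap\Pi)$, and $T\cap\Pi$ is a counting set. Three applications of the Closure Lemma compute $\mathsf{Dead}$, $\mathsf{Sure}$ and $\mathrm{Pre}^*(\mathsf{Sure})$ as counting sets. By the definitions and Lemma 3,
$$\text{(Q2)}\iff\gamma(\mathbf n)\in\mathsf{Sure},\qquad
\text{(Q3)}\iff\gamma(\mathbf n)\in\mathsf{Dead},\qquad
\text{(Q4)}\iff\gamma(\mathbf n)\notin\mathrm{Pre}^*(\mathsf{Sure}).$$

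For (Q1), replace the instruction of every state of $L$ by $\mathtt{term}$. This changes nothing before the first visit to $L$, and the templates remain read/write. In the new family, $\Diamond L$ and $\Box\Diamond L$ are the same event. Thus (Q1) reduces to (Q2).

Finally, membership of $\gamma(\mathbf n)$ in a counting set with threshold $K$ depends only on $\min(\mathbf n,K)$. We have proved the following.

**Theorem 1.** *Let $\mathcal P$ have read/write templates and arbitrary fixed processes. One can compute $K$ such that each of (Q1)–(Q4) has the same truth value at $\mathbf n$ and at $\min(\mathbf n,K)$, and one can compute these truth values. In particular, it is decidable whether each property holds for all, for some, or for all but finitely many $\mathbf n$.*

For example, "all processes have terminated" is a counting target that is never left. So (Q2) decides almost-sure termination for all numbers of copies. To decide whether every copy almost surely enters its critical section infinitely often, regard one copy as a fixed process and use symmetry.

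### 6.2 Templates with CAS

The imitation argument fails for a CAS that changes memory, since only the first of two identical attempts succeeds. For labels, whether (Q3) holds for all numbers of copies is a safety question, and it remains decidable [3].

The other three problems do not. Two processes can implement a lossy queue [6]. With CAS, the remaining copies can keep an exact count of the messages that were sent and not received. We arrange that the target can be avoided only if this count ends at zero, which excludes all losses. Appendix C gives the construction.

**Theorem 2.** *Consider families with no fixed process and one template that may use CAS, together with label targets. For each of (Q1), (Q2) and (Q4), deciding whether it holds for all $n\ge1$ is $\Pi^0_1$-complete. Deciding whether it holds for all sufficiently large $n$ is also undecidable.*

## 7 Quantitative (Repeated) Reachability

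> **Fixed:** a family $\mathcal P$ and a target $L$ or $T$.
>
> **Given:** an instance $\mathcal P(\mathbf n)$ with $n\ge1$ processes, and $k\ge2$.
>
> **Determine** a rational $\theta$ such that $\mathbb P_{\mathbf n}(\Diamond L)$, respectively $\mathbb P_{\mathbf n}(\Box\Diamond T)$, lies in $[\theta,\theta+2^{-k}]$.

Constants hidden in $O(\cdot)$ depend on the fixed data. The algorithms are computable from these data, but we do not bound the cost of that preprocessing.

### 7.1 Hitting Times and Truncation

A bound on the length of paths to a set gives a bound on the expected time to hit it.

**Lemma 7.** *Suppose that every plain configuration of an instance can reach $G$ in at most $s\ge1$ steps. Let $\tau$ be the time of the first visit to $G$, and put*
$$H=(2s+3)\bigl(Wn(s+1)^s\bigr)^s.$$
*Every path of at most $s$ steps from a plain configuration has probability at least $1/H$. From a plain configuration, $\mathbb E\tau\le H$ and $\mathbb E\tau^2\le4H^2$. From any configuration $\gamma$, $\mathbb E\tau\le H+3+|\gamma|$.*

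By Lemma 2, buffers of total size $B$ rarely occur before time $\tau$ once $B!$ is much larger than $H$. We can therefore work in a finite chain. The *$B$-truncation* of an instance identifies configurations that differ by a permutation of copies of the same template. It replaces all configurations of size at least $B$ by one failure state. This is a Markov chain, because the transition probabilities are invariant under these permutations.

**Lemma 8.** *The $B$-truncation, with its exact transition probabilities, can be constructed in time $n^{O(1)}2^{O(B)}$.*

### 7.2 The Algorithm

We choose a goal set $F$ and a length $s$ as follows.

- For $\Diamond L$, let $F=L$ and $s=c$, where $c$ comes from Lemma 6. Here $\mathsf{Dead}$ refers to the target $L$.
- For $\Box\Diamond T$ with read/write templates, let $F=\mathsf{Sure}$ and $s=cn$, where $c$ comes from Lemma 5 applied to $\mathsf{Dead}$.

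In both cases the required probability is $p=\mathbb P_{\mathbf n}(\Diamond F)$, by Lemma 3 in the second case. Lemma 7 applies to $G=F\cup\mathsf{Dead}$. Since $F$ is unreachable from $\mathsf{Dead}$, a run that visits $F$ first does so at time $\tau$.

Take the least $B$ with $B!\ge 2^kH$. Compute the probability $p_B$ of reaching $F$ in the $B$-truncation, by exact linear algebra. Let $E$ be the event that size $B$ is reached by time $\tau$. Lemmas 2 and 7 give
$$0\le p-p_B\le\mathbb P_{\mathbf n}(E)\le H/B!. \tag{1}$$
Thus $\theta=p_B$ is a correct answer.

The running time is $n^{O(1)}2^{O(B)}$. Since $(B_1+B_2)!\ge B_1!\,B_2!$, we have $B\le B_1+B_2$ whenever $B_1!\ge H$ and $B_2!\ge2^k$. We can take $B_2=O(k/\log k)$. In the first case $H=n^{O(1)}$, so $B_1=O(\log(n+1))$ suffices. In the second case $\log H=O(n^2\log(n+1))$, so $B_1=O(n^2)$ suffices.

**Theorem 3.** *For a fixed family and label target $L$, the probability $\mathbb P_{\mathbf n}(\Diamond L)$ can be approximated within $2^{-k}$ in time $n^{O(1)}2^{O(k/\log k)}$. For a fixed family with read/write templates and a fixed counting target $T$, the probability $\mathbb P_{\mathbf n}(\Box\Diamond T)$ can be approximated within $2^{-k}$ in time $2^{O(n^2+k/\log k)}$.*

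A single program is a family without templates, so both bounds apply to every program of [1].

## 8 Expected Average Costs

Give each state a positive integer cost, at most $\kappa$, which is paid when its instruction is executed. Let $Z$ be the total cost up to the first visit to $L$. Put $Z=0$ on runs that never visit $L$.

> **Fixed:** a family $\mathcal P$, a label target $L$, and the costs.
>
> **Given:** $\mathbf n$ with $\mathbb P_{\mathbf n}(\Diamond L)>0$, and $k\ge2$.
>
> **Determine** a rational $\theta$ such that $\mathbb E_{\mathbf n}[Z\mid\Diamond L]\in[\theta,\theta+2^{-k}]$.

We keep the notation of Sec. 7.2 with $F=L$, and put $z=\mathbb E_{\mathbf n}Z$. The required value is $z/p$. Since $Z\le\kappa\tau$, we have $z\le\kappa H$. Since $p>0$, Lemmas 6 and 7 give $p\ge1/H$. Hence
$$z/p\le\kappa H^2=n^{O(1)}.$$

Now take the least $B$ with $B!\ge64\kappa^2H^74^k$, and put $\eta=\sqrt{H/B!}$. Then $\eta\le2^{-k}/(8\kappa H^3)$. Let $z_B=\mathbb E_{\mathbf n}[Z\,\mathbf 1_{\neg E}]$.

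This is the expected value of $Z$ in the truncation, and it is found by a second linear system. The unknown $z_B(\gamma)$ is zero if $\gamma\in L$ or $p_B(\gamma)=0$. Otherwise
$$z_B(\gamma)=\sum_{\text{steps }\gamma\to\gamma'}\text{probability}\cdot\bigl(\text{cost}\cdot p_B(\gamma')+z_B(\gamma')\bigr).$$
The solution is unique because $L$ is reachable in the truncation from each of these $\gamma$.

By (1), $p-p_B\le\eta^2\le\eta$, and so $p_B\ge1/(2H)$. The Cauchy–Schwarz inequality and Lemma 7 give
$$0\le z-z_B\le\kappa\,\mathbb E_{\mathbf n}[\tau\mathbf 1_E]\le2\kappa H\eta.$$
Consequently,
$$\left|\frac zp-\frac{z_B}{p_B}\right|\le\frac{z-z_B}{p}+\frac{z_B(p-p_B)}{p\,p_B}\le2\kappa H^2\eta+2\kappa H^3\eta\le2^{-k-1}.$$
We return $\theta=z_B/p_B-2^{-k-1}$. As before, $B=O(\log(n+1)+k/\log k)$.

**Theorem 4.** *Fix a family, a label target $L$ and the costs. Whenever $\mathbb P_{\mathbf n}(\Diamond L)>0$, the value $\mathbb E_{\mathbf n}[Z\mid\Diamond L]$ is bounded by a fixed polynomial in $n$. It can be approximated within $2^{-k}$ in time $n^{O(1)}2^{O(k/\log k)}$.*

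**Related Work.** The model, the verification problems and the use of plain configurations as an attractor come from [1], which builds on decisive Markov chains [10]. The framework of [2] covers further memory models. It reduces $\omega$-regular verification to variants of reachability, again for a fixed set of processes.

Parameterized reachability under TSO was shown decidable in [3]. Without atomic read-modify-write instructions it is PSPACE-complete for identical processes [4], and [5] adds local data types. We know of no earlier result on almost-sure properties of parameterized TSO programs.

The closest probabilistic result is that of Bouyer et al. [7]. They obtain cut-offs for almost-sure reachability in register protocols, which have no buffers. Our division into named and anonymous processes follows their symbolic graph. Imitating processes were used earlier in [8], and closure of counting sets under predecessors was proved for immediate observation protocols in [9]. In [7, 9] a process has finitely many local configurations. Here it has infinitely many, and the well-quasi-ordering needed for $\sqsubseteq_{\rm sur}$ does not hold over an arbitrary wqo [14].

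Theorem 2 combines the lossy-channel construction of [6] with the familiar idea of detecting losses through a conserved quantity. It contrasts with population protocols, where atomic interactions leave qualitative model checking decidable [16].

## 9 Conclusions, Discussions, and Perspectives

The four qualitative problems for PTSO can be solved for all numbers of processes at once when the replicated code is read/write. Three of them cannot when it uses CAS.

*Complexity.* The problems of Theorem 1 inherit the non-primitive-recursive lower bound of [1]. We have not proved a matching upper bound, or an explicit bound on the cut-off.

*Quantitative Questions.* Theorems 3 and 4 treat one instance at a time. We leave open whether $\inf_{\mathbf n}\mathbb P_{\mathbf n}(\Diamond L)$ can be approximated for read/write templates. We also leave open whether repeated reachability admits a time bound polynomial in $n$.

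## A The Snapshot Semantics: Proof for Sec. 4

**Proof of Lemma 1.** Number the steps of a run, and call these numbers *times*. For instructions $i,j$ executed by one process, $j\le i$ refers to program order. In both directions we move the instructions to new times. Instructions given the same time belong to one process and are executed in program order.

*From TSO to snapshots.* Let $t(i)$ be the time of instruction $i$. If $i$ is a write, let $u(i)$ be the time of its update, which exists because the run ends in a plain configuration. Otherwise let $u(i)=t(i)$. Execute $i$ at time
$$t'(i)=\max_{j\le i}u(j).$$
For each read $i$, its process takes a snapshot at time $t(i)$, before any instruction assigned to that time.

For a write, $t'(i)=u(i)$, since buffers are FIFO. For a CAS, $t'(i)=t(i)$, since its buffer was empty. So memory passes through the same values at the same times.

Snapshots are taken and consumed in program order, so each read $i$ consumes its own snapshot. That snapshot has been modified, in program order, by exactly the writes $j<i$ with $u(j)>t(i)$. These are the writes that were pending when $i$ was executed under TSO. Hence $i$ returns the same value.

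At a CAS, every snapshot that the process has taken belongs to an earlier read and has been consumed. At the end all queues are empty.

*From snapshots to TSO.* First omit every snapshot that is later deleted, together with its deletion. The run remains valid, and each snapshot is now consumed by a read.

Let $u(i)$ be the time of instruction $i$. If $i$ is a read, let $\sigma(i)$ be the time of its snapshot. Otherwise let $\sigma(i)=u(i)$. Under TSO, execute $i$ at time
$$t(i)=\min_{j\ge i}\sigma(j)\le u(i).$$
Perform the update of each write $i$ at time $u(i)$, after the instructions assigned to that time. These updates respect FIFO order.

For a read, $t(i)=\sigma(i)$, since later reads use later snapshots. For a CAS, $t(i)=u(i)$, since its queue was empty. At that time all earlier writes of the process have left its buffer, so the CAS is enabled. Memory again passes through the same values at the same times.

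The writes pending at a read $i$ are those $j<i$ with $u(j)>\sigma(i)$. These are exactly the writes that modified its snapshot, so $i$ returns the same value. At the end all buffers are empty. ∎

## B Buffer Sizes and Orders: Proofs for Sec. 5

**Proof of Lemma 2.** Suppose that $M$ messages are pending after the first part of a step. Then $M\le N_t+1$. Let $w_j$ be the number of update sequences of length $j$. Every sequence of length $j<M$ can be extended, and different sequences have different extensions. Thus $w_0\le\dots\le w_M$.

The probability that $i$ messages remain is proportional to $w_{M-i}$, so it is nonincreasing in $i$. For a nondecreasing function $g$, Chebyshev's sum inequality bounds the expectation of $g$ by its average over $\{0,\dots,M\}$. This average is nondecreasing in $M$. Therefore
$$\mathbb E[g(N_{t+1})\mid\text{first }t\text{ steps}]\le\frac1{N_t+2}\sum_{i=0}^{N_t+1}g(i). \tag{2}$$

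*Part 1.* Take $g(0)=0$ and $g(i)=i+3$ for $i\ge1$. If $N_t=N\ge1$, then $g(N)$ exceeds the right side of (2) by
$$\frac{N-1}2+\frac3{N+2}\ge1.$$
So the nonnegative quantity $g(N_t)$ falls by at least one in expectation at each step, until a plain configuration is reached. Summing over the steps gives the bound $|\gamma|+3$.

*Part 2.* For $g(i)=\binom iB$, the right side of (2) equals
$$\frac1{N_t+2}\binom{N_t+2}{B+1}=\frac1{B+1}\left[\binom{N_t}B+\binom{N_t}{B-1}\right].$$
Assume first that $\tau$ is bounded, and put $A_B=\mathbb E\sum_{t=1}^\tau\binom{N_t}B$. These numbers are finite, and $A_0=\mathbb E\tau$. Multiply (2) by the indicator of $t<\tau$, take expectations, and sum over $t$. Since $N_0=0$, we obtain
$$(B+1)A_B\le A_B+A_{B-1}. \tag{3}$$
Hence $A_B\le A_{B-1}/B$, and so $A_B\le\mathbb E\tau/B!$. Monotone convergence extends this to unbounded $\tau$. If size $B$ is reached by time $\tau$, the sum is at least one, which gives the last claim. ∎

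**Proof of Lemma 4.** Both orders are decidable. The relation $\alpha\sqsubseteq\alpha'$ amounts to equality of the memories and a map $\pi$ from the processes of $\alpha'$ onto those of $\alpha$, such that each process dominates its *model* $\pi(p)$. This map fixes the named processes and sends anonymous processes to anonymous ones. It is partial and injective for $\sqsubseteq_{\rm inj}$, and total for $\sqsubseteq_{\rm sur}$.

*Well-quasi-ordering.* Domination is a wqo on $Q\times\mathsf{Mem}^*$ by Higman's lemma. A second application shows that $\sqsubseteq_{\rm inj}$ is a wqo.

Let $A,A'\subseteq Q\times\mathsf{Mem}^*$ be the sets of local configurations of the anonymous processes of $\alpha,\alpha'$. The extra condition in $\sqsubseteq_{\rm sur}$ is ${\uparrow}A'\subseteq{\uparrow}A$. It suffices to show that this condition is a wqo.

Every subword-closed language over a finite alphabet $\Sigma$ is a finite union of concatenations of *atoms*. An atom is either $\{a,\epsilon\}$ with $a\in\Sigma$, or $\Sigma_0^*$ with $\Sigma_0\subseteq\Sigma$ [13]. The complement of ${\uparrow}A$ is therefore described by a finite set of pairs, each consisting of a state and a word over the finite alphabet of atoms.

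Higman's lemma, applied twice, shows that such descriptions are well-quasi-ordered by embedding. Every atom contains the empty word, so an embedding of descriptions implies inclusion of the described sets. Thus any sequence $A_1,A_2,\dots$ has $i<j$ such that the complement of ${\uparrow}A_i$ is contained in that of ${\uparrow}A_j$, as required.

*Condition 1.* Let $\alpha\sqsubseteq\alpha'$, and let $\alpha\to\beta$ be a step of $p$. In $\alpha'$, every process with model $p$ first deletes letters until its queue equals that of $p$. These processes then take the step of $p$, one after another.

If there is only one such process, the resulting configuration is clearly above $\beta$. There can be several only for $\sqsubseteq_{\rm sur}$ and anonymous $p$. Then the code of $p$ is read/write. Its step either leaves memory unchanged, or is a write, whose effect does not depend on memory and is not altered by repetition. A step never changes another process's queue. So all these processes end with the state and queue that $p$ has in $\beta$, and the memory is that of $\beta$.

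*Condition 2.* Let $\alpha\to\beta'$ be a step of $p$, and let $\pi$ witness $\beta\sqsubseteq\beta'$. Shrink $\alpha$ to $\alpha_0$ as follows.

- Among the processes other than $p$, keep exactly one for each model that occurs among them, and give it the queue of that model. Remove the others.
- In the queue of $p$, keep the letter removed by the step, if there is one. If $p$ has a model, fix an embedding of the model's queue into the queue of $p$ in $\beta'$. Also keep the letters that become letters of this embedding after the step. Delete all other letters.

Then $\alpha_0\sqsubseteq\alpha$. For $\sqsubseteq_{\rm sur}$, this holds because a removed process dominates the retained process, other than $p$, with the same model.

In $\alpha_0$, the process $p$ can take the same step. The result is above $\beta$, as witnessed by the restriction of $\pi$. Moreover, $\alpha_0$ has at most one more process than $\beta$, and its queues are at most one letter longer than the longest queue of $\beta$.

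There are finitely many configurations within these bounds. Those with a step into ${\uparrow}\beta$ can be enumerated, and they form the required basis. ∎

## C Undecidability: Proof for Sec. 6

**Proof of Theorem 2.** Each single instance is decidable [1], so the problems "for all $n\ge1$" are in $\Pi^0_1$.

A deterministic queue machine $M$ has a finite control and one FIFO queue over an alphabet $\Sigma$, initially empty. Each non-halting state either sends a letter, or receives a letter and branches on it. Say that $M$ *accepts* if it halts with an empty queue. Acceptance is $\Sigma^0_1$-complete, since queue machines simulate Turing machines. Assume $0\notin\Sigma$.

*Construction.* The variables are $\mathit{role},x,y,\mathit{req},\mathit{done},\mathit{alarm}$, all initially $0$. A process tries $\mathtt{CAS}(\mathit{role},i,i+1)$ for $i=0,1,2$, stopping at its first success. It becomes the observer, the simulator or the echo, respectively. If all three attempts fail, it becomes a token. Each of the first three roles is taken by at most one process.

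- The *observer* reads $\mathit{done}$. If the value is $0$, it moves to a terminal state $\ell$. Otherwise it repeatedly reads $\mathit{alarm}$, in a state $\ell'$, and moves to $\ell$ when it sees $1$.
- The *echo* forever reads $y$ and writes the value to $x$.
- A *token* starts *empty*. An empty token repeats $\mathtt{CAS}(\mathit{req},\mathrm{inc},0)$ until it succeeds, and then becomes *full*. A full token tries $\mathtt{CAS}(\mathit{req},\mathrm{dec},0)$ and becomes empty on success. On failure it reads $\mathit{done}$. If the value is $1$, it writes $\mathit{alarm}:=1$ and terminates. Otherwise it tries again.
- The *simulator* follows the control of $M$ using the code below. Waiting means reading repeatedly.

```
send a:   y := a;  y := 0;  req := inc;  wait until req = 0
receive:  wait until x ≠ 0, and let a be the value read;
          wait until x = 0;  req := dec;  wait until req = 0;
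          branch on a
halt:     done := 1;  term
```

*Counting.* After writing a request, the simulator can read $\mathit{req}=0$ only once the request has reached memory and exactly one token has served it. When it writes $\mathit{done}$, the number of full tokens is therefore the number of sends minus the number of receives. No request is made afterwards.

*The channel.* Number the simulator's writes to $y$ from $1$, and give the initial values of $x$ and $y$ the number $0$. The $j$-th letter sent has number $2j-1$. The even numbers carry the value $0$.

The echo reads $y$ from memory, its writes reach $x$ in order, and the simulator reads $x$ from memory. So the values that the simulator reads from $x$ have nondecreasing numbers, and each comes from an earlier write or an initial value.

A receive sees an odd number and then a larger even number. Successive receives thus obtain the letters of earlier sends $j_1<j_2<\cdots$. If the simulator halts after equally many sends and receives, then $j_i=i$ for all $i$. In that case it has followed the run of $M$, and $M$ accepts.

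*If $M$ does not accept.* Fix $n\ge1$. Almost surely, plain configurations recur. In each of them, every non-terminated process is scheduled with probability at least $1/(Wn)$. Hence, almost surely, every write reaches memory and every process either terminates or moves infinitely often.

Some process then becomes the observer. If it reads $\mathit{done}=0$, it reaches $\ell$. If it reads $1$, the simulator has halted with more sends than receives. A full token is therefore left, and it eventually raises the alarm. Again the observer reaches $\ell$. So, for all $n\ge1$,
$$\mathbb P_n(\Diamond\ell)=\mathbb P_n(\Box\Diamond\ell)=1,\qquad\mathbb P_n(\Box\Diamond\ell')=0. \tag{4}$$

*If $M$ accepts.* Let $b$ be the largest queue length in its run, and let $n\ge b+3$. Let all processes choose their roles, and suspend the observer.

For a send, move each of the two writes on $y$ to memory at once. After each, let the echo read the value and place its own write in its buffer. For a receive, move the two oldest messages of the echo to memory, letting the simulator read after each. Let a token serve every request at once.

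This simulates $M$ exactly. At the end, move $\mathit{done}=1$ to memory and let the observer read it. This finite run has positive probability. No token is full and none can become full, so the alarm is never raised. The observer stays in its loop forever. Thus (Q1) and (Q2) fail for $\ell$, and (Q4) fails for $\ell'$, for every $n\ge b+3$. Together with (4), this proves both claims of the theorem. ∎

## D Hitting Times and Truncation: Proofs for Sec. 7

**Proof of Lemma 7.** During the first $s$ steps from a plain configuration, at most $s$ messages are pending, and they belong to at most $s$ processes. There are then at most $(s+1)^s$ update sequences. Each enabled process is chosen with probability at least $1/(Wn)$. Every path of at most $s$ steps therefore has probability at least
$$\rho=\bigl(Wn(s+1)^s\bigr)^{-s}\ge1/H.$$

Divide a run from a plain configuration into *attempts*. An attempt takes $s$ steps and then continues until the configuration is plain. By Lemma 2, its expected length, given the past, is at most $2s+3$. Given the past, it visits $G$ with probability at least $\rho$. Hence
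$$\mathbb E\tau\le(2s+3)\sum_{j\ge0}(1-\rho)^j=H.$$
From an arbitrary $\gamma$, first waiting for a plain configuration gives the bound $H+3+|\gamma|$.

For the second moment, use $\tau^2\le2\sum_{t<\tau}(\tau-t)$ and condition each term on the first $t$ steps. Lemma 2 with $B=1$ then gives
$$\mathbb E\tau^2\le2\,\mathbb E\sum_{t<\tau}(H+3+N_t)\le2H(H+3)+2H\le4H^2,$$
since $H\ge4$. ∎

**Proof of Lemma 8.** Up to permutation, a configuration of size less than $B$ is determined by three items:

- the memory;
- the multiset of states of the processes with empty buffers;
- a list of the other processes, with their states and buffers.

The list is a word of length less than $2B$ over $Q\cup(X\times V)$. So there are at most $(n+1)^{|Q|}2^{O(B)}$ classes, and they can be enumerated in time $n^{O(1)}2^{O(B)}$.

After an instruction, at most $B$ messages are pending. The outcome of an update sequence is determined by the resulting memory and the number of messages removed from each buffer. If the buffer lengths are $b_1,b_2,\dots$, there are at most
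$$|\mathsf{Mem}|\prod_i(b_i+1)\le|\mathsf{Mem}|\,2^B$$
outcomes. The number of sequences leading to each is computed by dynamic programming, adding one update at a time. These counts have $O(B\log(B+1))$ bits. Together with the scheduling weights, they give the exact transition probabilities within the stated time. ∎

## E Pending Messages in the Initial Configuration

Theorems 1 and 3 also hold if the family gives the fixed processes initial buffers of total length $s_0>0$. The cost problem is posed in [1] for plain initial configurations.

*Theorem 1.* Lemma 3 holds from every configuration, and we can test directly whether $\gamma(\mathbf n)$ satisfies $T$. It therefore suffices to compute, with a cut-off, the set of $\mathbf n$ for which $\gamma(\mathbf n)$ can reach a given counting set $\Delta$.

The first step executes an instruction of a fixed process or of one copy, or none if all processes are disabled. Up to symmetry, the possibilities depend only on $\min(\mathbf n,1)$. Treat each separately, regarding a copy that moves as one more fixed process. What follows this first instruction is an arbitrary TSO run.

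Replace the pending messages of each process by a straight-line sequence of writes, in fresh states, leading to its current state. The start is now plain. In any run that ends in original states, the new writes can all be moved to the beginning. So the same members of $\Delta$ are reachable, and the Closure Lemma applies to the extended family.

*Theorem 3.* When $N_0=s_0$, inequality (3) gains the term $\binom{s_0+1}{B}$ on the right. Iterating it gives
$$B!\,A_B\le\mathbb E\tau+\sum_{j=1}^{s_0+1}(j-1)!\binom{s_0+1}{j}\le\mathbb E\tau+3(s_0+1)!.$$
By Lemma 7, $\mathbb E\tau\le H+3+s_0$. The algorithm of Sec. 7.2 is therefore correct with $H+3+s_0+3(s_0+1)!$ in place of $H$, a choice that also forces $B>s_0$. Only the constants in the running time change.
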